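# Efficient locally adaptive hazard smoothing without smoothness assumptions

Claude

*Autonomous unpublished manuscript*

**Summary.** A location dependent bandwidth for the kernel smoothed Nelson estimator is chosen from randomly censored data by cross-validation over dyadic partitions. The hazard function is assumed to be bounded and bounded away from zero on a compact interval, at whose end the probability of being at risk is positive. It need not be continuous. The kernel is even, Lipschitz and compactly supported, with Fourier transform below one off the origin. Given any $\varepsilon_n\to0$, the rule can be tuned so that its integrated squared error, and the mean of this error, are at most $1+o(1)$ times the least values attained by bandwidth functions with range in $[(\log n)^2/n,\varepsilon_n]$ and slope at most $\varepsilon_n$. This holds uniformly under fixed bounds on the model. If the Fourier transform is also nonnegative, no estimator attains the factor $1+o(1)$ uniformly for the mean error when $\varepsilon_n$ stays fixed. At interior points where the derivative of the order of the kernel is locally continuous and nonzero and the censoring law has no atom, the same rule is efficient in the pointwise sense of Müller and Wang (1990), for the hazard function and its lower derivatives, with convergence of all moments.

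## 1. Introduction

We study how well the data can imitate the best location dependent bandwidth of a kernel hazard estimator. Müller and Wang (1990) showed that a pilot estimate of the local mean squared error leads to an efficient bandwidth: at a fixed point $x$, the resulting estimator has the same limit law as the one using the optimal bandwidth. They assume that the hazard function $h$ has $k$ continuous derivatives, where $k$ is the order of the kernel, and that $h^{(k)}(x)\ne0$. Their theorem does not bound the risk of the data-based estimator, and it does not apply to curves with kinks, jumps or rough stretches, where a varying bandwidth is most useful.

For a constant bandwidth, efficiency does not require smoothness. Stone (1984) proved that cross-validation is asymptotically optimal for every bounded density. For cross-validation under censoring, see Marron and Padgett (1987) and Patil (1993). Local versions were developed for smooth curves by Hall and Schucany (1989), Mielniczuk, Sarda and Vieu (1989) and Fan, Hall, Martin and Patil (1996). Inhomogeneous smoothness is covered by the methods of Lepski, Mammen and Spokoiny (1997) and Goldenshluger and Lepski (2011). These were applied to intensities and hazard functions by Bouaziz, Comte and Guilloux (2013) and Breuil and Kaakaï (2025), and to densities with isolated irregularities by Duval and Schmisser (2024). They yield rates of convergence, but not the leading constant one. Some restriction on the competing bandwidth functions is to be expected, since Devroye and Lugosi (2000) showed that the best unrestricted one cannot be matched within any constant factor in $L^1$ density estimation.

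We show that it suffices for the competing bandwidths and their slopes to tend to zero, however slowly, provided the bandwidths are at least $(\log n)^2/n$. For hazard functions bounded away from zero and infinity, and under a mild condition on the kernel, our rule matches the best of these competitors with leading constant one (Theorem 1). To our knowledge, such an analogue of Stone's theorem for bandwidth functions is new also for uncensored data. Under local versions of the assumptions of Müller and Wang, the same rule has their pointwise efficiency at interior points, and in addition all moments converge (Theorem 2). For kernels with nonnegative Fourier transform, the slope must tend to zero if any estimator is to be uniformly efficient (Theorem 3).

Section 2 defines the rule and states a uniform approximation of its criterion. The theorems are in Sect. 3, followed by comments in Sect. 4. The longer proofs are collected in Sect. 5.

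## 2. Preliminary results and uniform approximation

Let the lifetimes $T_1,\dots,T_n$ be i.i.d. with a density. Let the censoring times $C_1,\dots,C_n$ be i.i.d. with an arbitrary law, independent of the lifetimes. One observes $X_i=\min(T_i,C_i)$ and $\delta_i=1_{\{T_i\le C_i\}}$. Put $\bar L(t)=P(X_1\ge t)$. Time is scaled so that the interval of interest is $[0,1]$, and $h$ denotes the hazard function on $[0,1]$, extended by zero to the line. For $\Lambda>1$, let $\mathcal P_\Lambda$ be the set of models with

$$\Lambda^{-1}\le h\le\Lambda\ \text{ on }[0,1],\qquad \bar L(1)\ge\Lambda^{-1}. \tag{2.1}$$

With $N(t)=\sum_i\delta_i1_{\{X_i\le t\}}$ and $Y(t)=\sum_i1_{\{X_i\ge t\}}$, the Nelson (1972) estimator stopped at $1$ is $H_n(t)=\int_0^{t\wedge1}dN/Y$. We estimate $h^{(\nu)}(x)$ by

$$\hat h^{(\nu)}(x,b)=\frac1{b^{\nu+1}}\int K_\nu\Big(\frac{x-t}b\Big)\,dH_n(t). \tag{2.2}$$

All kernels are Lipschitz on the line and vanish outside $[-1,1]$. The kernel $K_\nu$ has order $(\nu,k)$, where $\nu<k$. This means that $\int u^jK_\nu(u)\,du$ equals $(-1)^\nu\nu!$ for $j=\nu$, vanishes for the other $j<k$, and is nonzero for $j=k$. Write

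$$B_{\nu,k}=\frac{(-1)^k}{k!}\int u^kK_\nu(u)\,du,\qquad V_{\nu,k}=\int K_\nu^2 .$$

For smooth $h$ with $h^{(k)}(x)\neq0$, the asymptotically optimal local bandwidth is

$$b_\nu^*(x)=\left[\frac{2\nu+1}{2(k-\nu)}\,\frac{h(x)}{\bar L(x)}\,\frac{V_{\nu,k}}{n\,(h^{(k)}(x)B_{\nu,k})^2}\right]^{1/(2k+1)}. \tag{2.3}$$

The ratio $d_{\nu,k}=b_\nu^*/b_0^*$ depends on the kernels only.

We abbreviate $K=K_0$, $\hat h=\hat h^{(0)}$, $\kappa_b(t)=K(t/b)/b$ and $\phi(u)=\int e^{-iut}K(t)\,dt$. The global results require that

$$K\text{ is even, and }\phi(u)<1\text{ for all }u\ne0. \tag{2.4}$$

Then $1-\phi(u)$ lies between two positive multiples of $\min(1,|u|^k)$. Every even nonnegative kernel satisfies (2.4). If $\phi_*$ is the transform of such a kernel, then $1-(1-\phi_*(u/l))^l$ gives an example of order $(0,2l)$.

The bias and the approximate variance of $\hat h(x,b)$ are

$$\beta(x,b)=\kappa_b*h(x)-h(x),\qquad v(x,b)=\frac1n\int_0^1\kappa_b(x-t)^2\,\frac{h(t)}{\bar L(t)}\,dt .$$

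For a bandwidth function $b(\cdot)$ on an interval $J$, put

$$\mathrm{ISE}_J(b)=\int_J\{\hat h(x,b(x))-h(x)\}^2dx,\qquad R_J(b)=\int_J\{\beta(x,b(x))^2+v(x,b(x))\}\,dx .$$

We omit $J$ from the notation when $J=(0,1]$, and write $\mathrm{MISE}(b)=E\,\mathrm{ISE}(b)$ for nonrandom $b$.

**The bandwidth rule.** Let $m=m_n$ be powers of two with

$$m\to\infty,\qquad m\le\log n,\qquad\text{and put}\quad\gamma=\gamma_n=\Big(\frac{\log m}{m}\Big)^{1/2}. \tag{2.5}$$

Let $\ell=(\log n)^2/n$, and let $a$ be the largest power of $1/2$ not exceeding $\ell$. A *cell* is a dyadic interval $I=(i2^{-j},(i+1)2^{-j}]\subset(0,1]$ with $2ma\le|I|\le1/m$. The bandwidths admitted on $I$ are

$$\mathcal A(I)=\{(m+l)|I|/(2m^2):\ l=0,\dots,m\}\subset\big[\,|I|/(2m),\ |I|/m\,\big].$$

Let $J$ be a cell or $(0,1]$. An element of $\mathcal S(J)$ is a partition of $J$ into cells, with a value from $\mathcal A(I)$ attached to each cell $I$. We regard it as a step function $b$ on $J$. The least squares cross-validation criterion is

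$$\mathrm{CV}_J(b)=\int_J\hat h(x,b(x))^2dx-2\iint_{x\in J,\ t\ne x}\kappa_{b(x)}(x-t)\,dH_n(t)\,dH_n(x). \tag{2.6}$$

Our bandwidth function $\hat b$ minimizes $\mathrm{CV}$ over $\mathcal S=\mathcal S((0,1])$, with ties broken by a fixed order.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $K$ and $\Lambda$. Assertions are made for $n$ beyond a bound depending only on $K$, $\Lambda$ and $(m_n)$. A probability is called *negligible* if it is $O(n^{-q})$ for every $q$, uniformly over the models considered.

**Lemma 1.** *Assume $h\le\Lambda$ and $\bar L(1)\ge\Lambda^{-1}$. Uniformly in $x\in[0,1]$ and $b\ge a$,*

$$E\{\hat h(x,b)-h(x)\}^2=\beta(x,b)^2+(1+O(a^{1/2}))\,v(x,b)+O(n^{-2}). \tag{2.7}$$

*Moreover, there is an event $\Omega_n$, whose complement has negligible probability, with the following property. Let $J$ be a cell or $(0,1]$, and let $h\ge\Lambda^{-1}$ on $J$. Then there are random variables $\Gamma_J$ and $\Xi_J\ge0$, with $P(\Xi_J>z)\le e^{-z}$ for $z\geq 0$, such that on $\Omega_n$, for all $b\in\mathcal S(J)$,*

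$$|\mathrm{ISE}_J(b)-R_J(b)|+|\mathrm{CV}_J(b)+\Gamma_J-R_J(b)|\le C\gamma R_J(b)+\frac{C\,\Xi_J}{n\gamma}. \tag{2.8}$$

Lemma 1 is proved in Sect. 5. It follows from (2.8) that, on $\Omega_n$, any minimizer $b'$ of $\mathrm{CV}_J$ over $\mathcal S(J)$ satisfies

$$\max\{R_J(b'),\,\mathrm{ISE}_J(b')\}\le(1+C\gamma)\min_{b\in\mathcal S(J)}R_J(b)+\frac{C\,\Xi_J}{n\gamma}. \tag{2.9}$$

## 3. Main results

The competitors of $\hat b$ are the members of

$$\mathcal B_n(\varepsilon)=\big\{b:[0,1]\to[\ell,\varepsilon]\ :\ |b(x)-b(x')|\le\varepsilon|x-x'|\text{ for all }x,x'\big\}.$$

The class $\mathcal B_n(m^{-2})$ contains all constants in $[\ell,m^{-2}]$. For any positive Lipschitz function $s$, it eventually contains $s(x)n^{-1/(2k+1)}$. It also contains functions whose order of magnitude in $n$ changes with $x$.

The next lemma, proved in Sect. 5, links this class to $\mathcal S$ without any regularity of $h$.

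**Lemma 2.** *Assume (2.1) and (2.4). For every $b\in\mathcal B_n(m^{-2})$ there is a nonrandom $\bar b\in\mathcal S$ such that*

$$R(b)\ge ca,\qquad |R(\bar b)-R(b)|\le CR(b)/m. \tag{3.1}$$

*There are numbers $\tau_n\to0$, depending only on $K$, $\Lambda$ and $m_n$, such that on $\Omega_n$, for all these $b$,*

$$\int_0^1\{\hat h(x,\bar b(x))-\hat h(x,b(x))\}^2dx\le\tau_n\Big\{R(b)+\frac{\Xi}{n\gamma^2}\Big\}. \tag{3.2}$$

**Theorem 1.** *Assume (2.4) and (2.5). For all large $n$ and every model in $\mathcal P_\Lambda$,*

$$E\,\mathrm{ISE}(\hat b)\le(1+C\gamma_n)\inf_{b\in\mathcal B_n(m^{-2})}\mathrm{MISE}(b). \tag{3.3}$$

*There are also numbers $\eta_n\to0$, depending only on $K$, $\Lambda$ and $(m_n)$, such that for every $q$*

$$\sup_{\mathcal P_\Lambda}P\Big\{\mathrm{ISE}(\hat b)>(1+\eta_n)\inf_{b\in\mathcal B_n(m^{-2})}\mathrm{ISE}(b)\Big\}=O(n^{-q}). \tag{3.4}$$

Given any $\varepsilon_n\to0$, one can let $m_n$ grow so slowly that $\varepsilon_n\le m_n^{-2}$ eventually. The theorem then covers $\mathcal B_n(\varepsilon_n)$. Neither bound has an additive remainder, and the competitor in (3.4) may depend on both $h$ and the sample.

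*Proof.* By (2.5), $\gamma^2na\ge\frac12\log m\log n$. Hence the complement of $\Omega_n'=\Omega_n\cap\{\Xi\le\gamma^2na\}$ has negligible probability. On $\Omega_n'$, (2.9) and (3.1) give

$$\mathrm{ISE}(\hat b)\le(1+C\gamma)R(\bar b)+C\gamma a\le(1+C\gamma)R(b)\qquad\text{for all }b\in\mathcal B_n(m^{-2}).$$

Since $H_n(1)\le1+\log n$, we always have $\mathrm{ISE}(\hat b)\le Cn^2$. Also $\mathrm{MISE}(b)=(1+O(\gamma))R(b)$ by (2.7) and (3.1). This proves (3.3).

On $\Omega_n'$, (2.8) and (3.1) give $\mathrm{ISE}(\bar b)\ge(1-C\gamma)R(b)$, and the right side of (3.2) is at most $C\tau_nR(b)$. By the triangle inequality,

$$\mathrm{ISE}(b)\ge(1-C\gamma-C\tau_n^{1/2})R(b)$$

simultaneously for all $b\in\mathcal B_n(m^{-2})$. This proves (3.4). □

We turn to a single point. For derivatives we rescale by the known factor $d_{\nu,k}$, as in Müller, Stadtmüller and Schmitt (1987) and Müller and Wang (1990), and put $\hat b_\nu=d_{\nu,k}\hat b$. Condition (2.4) is not needed here.

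**Theorem 2.** *Assume (2.5), that $h$ is bounded and that $\bar L(1)>0$. Let $x\in(0,1)$ be a continuity point of $\bar L$. Suppose that $h$ is $k$ times continuously differentiable near $x$, with $h(x)>0$ and $h^{(k)}(x)\ne0$. Then for $0\le\nu<k$ and every $q\ge1$,*

$$E\Big|\frac{\hat b_\nu(x)}{b_\nu^*(x)}-1\Big|^q\to0,\qquad E\Big|n^{\frac{k-\nu}{2k+1}}\big\{\hat h^{(\nu)}(x,\hat b_\nu(x))-\hat h^{(\nu)}(x,b^*_\nu(x))\big\}\Big|^q\to0 .$$

*The two estimators have the same normal limit law, and the ratio of their mean squared errors tends to one.*

For piecewise smooth curves, the two theorems together determine the risk exactly. Zeros of $h^{(k)}$, the end points, and jumps at unknown places are all allowed.

**Corollary.** *Assume (2.1), (2.4) and (2.5). Suppose that $h^{(k)}$ exists and is continuous and bounded outside a finite set. Then*

$$\lim_{n\to\infty} n^{\frac{2k}{2k+1}}E\,\mathrm{ISE}(\hat b)=\int_0^1\inf_{s>0}\Big\{s^{2k}\big(B_{0,k}h^{(k)}(x)\big)^2+\frac{V_{0,k}\,h(x)}{s\,\bar L(x)}\Big\}dx. \tag{3.5}$$

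Our last result shows that the slope bound in Theorem 1 cannot be replaced by a constant, however small. It applies, for instance, to the triangular kernel.

**Theorem 3.** *Assume (2.4), $\phi\ge0$ and $\Lambda\ge3$. For every $\varepsilon>0$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde h}\ \sup_{\mathcal P_\Lambda}\ \frac{E\int_0^1(\tilde h-h)^2}{\inf_{b\in\mathcal B_n(\varepsilon)}\mathrm{MISE}(b)}>1,$$

*where $\tilde h$ ranges over all estimators.*

For these kernels and $\varepsilon_n\ge\ell$, therefore, the risk of the best member of $\mathcal B_n(\varepsilon_n)$ can be matched within a factor $1+o(1)$, uniformly over $\mathcal P_\Lambda$, **if and only if** $\varepsilon_n\to0$. The proofs of Theorems 2 and 3 and of the Corollary are given in Sect. 5.

## 4. Discussion

1. The rule uses no pilot estimate and no estimate of $h^{(k)}$. Since (2.6) is additive over cells, $\hat b$ is found in one pass up the dyadic tree, comparing the best constant on each cell with the sum of the minima on its two halves. This takes $O(n/(\log n)^2)$ evaluations of a criterion $\mathrm{CV}_I$. The recursion is the one familiar from dyadic CART (Donoho, 1997). Obtaining the constant one from blocks with a growing number of degrees of freedom is an idea known from blockwise Stein estimation (Cavalier and Tsybakov, 2001).

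2. Two difficulties arise because $m$ may grow arbitrarily slowly. First, a union bound over single cells would cost a factor $\log n$. We bound whole partitions instead, and Lemma 3 controls the overlap of windows of very different widths. Second, the bias at a point may vanish at one bandwidth and be large at a nearby one (compare Sain and Scott, 2002), so rounding a bandwidth is not harmless pointwise. Lemma 4 shows that it is harmless after integration along any bandwidth function of small slope.

3. Theorem 1 concerns $h$ itself. For derivatives we prove only the pointwise result. Theorem 3 is a minimax statement whose unfavourable hazard functions depend on $n$. They are smooth and uncensored, and the bandwidth functions used in the proof tend to zero, so the loss is caused by the slope alone. We do not determine the exact order of this loss as $\varepsilon\to0$. Our results also do not indicate how to choose $m$ at a given sample size.

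## 5. Auxiliary results and proofs

Assume $h\le\Lambda$ and $\bar L(1)\ge\Lambda^{-1}$. We write $\|\cdot\|$ for the $L^2$ norm on the line. On $[0,1]$ the counting process $N$ has intensity $Yh$ with respect to the observed filtration $(\mathcal F_t)$; see Andersen, Borgan, Gill and Keiding (1993). Define the martingale

$$W(t)=\int_0^t\frac{1_{\{Y\ge n/(2\Lambda)\}}}{Y}\,(dN-Yh\,ds),\qquad0\le t\le1,$$

and extend it by constants to the line. Its total variation is at most $3\Lambda$, and $d\langle W\rangle\le Cn^{-1}dt$.

For bounded predictable $f$, the process $\exp\{\int_0^tf\,dN-\int_0^t(e^f-1)Yh\,ds\}$ is a nonnegative local martingale. Take $f=ng1_{\{Y\ge n/(2\Lambda)\}}/Y$ with $g$ predictable and $|g|\le1$. Then $|f|\le2\Lambda$ and $(e^f-1-f)Yh\le C_0ng^2$, where $C_0=\Lambda^2e^{2\Lambda}$. Hence

$$\exp\Big\{n\int_0^tg\,dW-C_0n\int_0^tg^2ds\Big\}\quad\text{is a supermartingale.} \tag{5.1}$$

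A *grid interval* is an interval $G=(u,u']\subset(-1,2]$ with end points in $a\mathbb Z$. Let $\omega(G)$ be the oscillation of $W$ on $[u,u']$. The maximal inequality for (5.1), with $g=\pm z1_G/(4C_0|G|)$, gives

$$P\{\omega(G)\ge z\mid\mathcal F_u\}\le2\exp(-cnz^2/|G|),\qquad0\le z\le|G|. \tag{5.2}$$

If $\psi$ vanishes outside $G$ and has total variation $\mathrm{TV}(\psi)$ on the line, integration by parts gives

$$\Big|\int\psi\,dW\Big|\le\mathrm{TV}(\psi)\,\omega(G). \tag{5.3}$$

Let $\Omega_n$ be the event that

$$\sup_{[0,1]}|Y/n-\bar L|\le a^{1/2}\qquad\text{and}\qquad\omega(G)\le\gamma(a|G|)^{1/2}\ \text{ for all grid intervals }G. \tag{5.4}$$

By the Dvoretzky–Kiefer–Wolfowitz inequality and (5.2),

$$P(\Omega_n^c)\le Ce^{-2na}+Cn^2e^{-c\gamma^2na},$$

which is negligible. On $\Omega_n$ we have $dH_n=h\,dt+dW$, and $\omega(G)\le|G|$ for all grid intervals.

For an interval $D$, let $3D$ be the concentric interval of triple length.

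**Lemma 3.** *Let $\mathcal D$ be a nonrandom family of $d$ disjoint grid intervals in $(0,1]$, and put*

$$Q(\mathcal D)=\sum_{D\in\mathcal D}\frac{\omega(3D)^2}{|D|},\qquad\Phi=\sum_{D\in\mathcal D}\frac{\omega(3D)}{|D|}1_{3D}.$$

*Then $\|\Phi\|^2\le CQ(\mathcal D)$, and $P\big(\Omega_n\cap\{Q(\mathcal D)>C(d+z)/n\}\big)\le e^{-z}$ for $z\ge0$.*

*Proof.* Let $\mathcal Mf(x)$ be the supremum of the averages of $|f|$ over intervals containing $x$. The Hardy–Littlewood theorem states that $\|\mathcal Mf\|\le C\|f\|$. The first claim follows by a standard duality argument: for $f\ge0$,

$$\int\Phi f\le3\sum_D\frac{\omega(3D)}{|D|}\int_D\mathcal Mf\le CQ(\mathcal D)^{1/2}\|f\|.$$

The end points of the intervals $3D$ cut their convex hull into fewer than $2d$ disjoint grid intervals $G$. Put $f=\sum_G1_G\,\omega(G)/|G|$. Each $3D$ is a union of some of the $G$, so

$$\omega(3D)\le\int_{3D}f\le3|D|\inf_D\mathcal Mf .$$

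Thus $Q(\mathcal D)\le9\|\mathcal Mf\|^2\le C\sum_G\omega(G)^2/|G|$. On $\Omega_n$ the last sum equals $\sum_Ge(G)$, where $e(G)=\min\{\omega(G),|G|\}^2/|G|$.

By (5.2), $E\{\exp(c'ne(G))\mid\mathcal F_u\}\le3$ for some $c'>0$. Conditioning successively gives $E\exp\{c'n\sum_Ge(G)\}\le9^d$. Markov's inequality completes the proof. □

*Proof of Lemma 1.* For fixed $x$ and $b\ge a$, put $\xi=\int\kappa_b(x-t)\,dW(t)$. Then $\hat h(x,b)-h(x)=\beta(x,b)+\xi$ on $\Omega_n$, and both sides are always bounded by $Cn$. Further, $E\xi=0$ and

$$E\xi^2=\int_0^1\kappa_b(x-t)^2h(t)\,E\big[1_{\{Y(t)\ge n/(2\Lambda)\}}/Y(t)\big]\,dt=(1+O(a^{1/2}))\,v(x,b).$$

This proves (2.7).

Now fix $b\in\mathcal S(J)$ with $p$ cells, and write $R=R_J(b)$. Divide each cell into $m$ equal intervals, called *atoms*. They are grid intervals, and $|D|/2\le b\le|D|$ on an atom $D$. Let $\mathcal D$ be the family of all $mp$ atoms, and let $\mathcal D_0$ consist of the first and last atom of each cell. Let $J_1$ be the union of the remaining atoms. For each of these, $3D$ lies in the cell containing $D$, so that $v(x,b(x))\ge c/(n|D|)$ on $D$. Hence

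$$R\ge cmp/n. \tag{5.5}$$

Put $\lambda(x,t)=1_J(x)\kappa_{b(x)}(x-t)$, $\xi(x)=\int\lambda(x,s)\,dW(s)$ and $\xi_t(x)=\int_{s<t}\lambda(x,s)\,dW(s)$. Define the predictable processes

$$g_1(t)=1_J(t)\beta(t,b(t)),\qquad g_2(t)=\int_{J_1}g_1(x)\lambda(x,t)\,dx,$$

$$g_3(t)=\int_{s<t}\{\lambda(t,s)+\lambda(s,t)\}\,dW(s),\qquad g_4(t)=\int\lambda(x,t)\,\xi_t(x)\,dx .$$

Let $\Gamma_J=\int_Jh^2+2\int_Jh\,dW$. Substitute $dH_n=h\,dt+dW$ and split the double integrals along the diagonal. On $\Omega_n$ this gives

$$\mathrm{CV}_J(b)+\Gamma_J-\mathrm{ISE}_J(b)=-2\int(g_1+g_3)\,dW, \tag{5.6}$$

$$\mathrm{ISE}_J(b)-R=2\int(g_2+g_4)\,dW+2\int_{J\setminus J_1}g_1\xi\,dx+\int_J\Big\{\int\frac{\lambda(x,t)^2}{Y(t)}\,dH_n(t)-v(x,b(x))\Big\}dx. \tag{5.7}$$

We bound these terms on $\Omega_n$, beginning with the last. Let $x$ lie in the atom $D$. By (5.4), replacing $Y$ by $n\bar L$ changes the inner integral by a factor $1+O(a^{1/2})$. Since $1/\bar L$ is monotone and bounded on $[0,1]$, (5.3) shows that the modified integral differs from $v(x,b(x))$ by at most

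$$C\omega(3D)/(n|D|^2)\le C\gamma/(n|D|).$$

Also $v(x,b(x))\le C/(n|D|)$ and $a^{1/2}\le\gamma$. So the last term of (5.7) is at most $C\gamma mp/n\le C\gamma R$ in absolute value.

By (5.3), $|\xi(x)|$ and $|\xi_t(x)|$ are at most $C\omega(3D)/|D|$ for $x\in D$. The middle term of (5.7) is therefore at most $\gamma R+CQ(\mathcal D_0)/\gamma$ in absolute value.

It remains to treat the stochastic integrals. The contribution of each cell to $g_2$ is a convolution supported in that cell. Young's inequality gives

$$|g_1|+|g_2|\le C,\qquad\|g_1\|^2+\|g_2\|^2\le CR .$$

The function $s\mapsto1_D(s)\lambda(s,t)$ has supremum and total variation at most $C1_{3D}(t)/|D|$. Together with (5.3) and the bound on $\xi_t$, this yields $|g_3|+|g_4|\le C\Phi$, where $\Phi$ is formed from $\mathcal D$. A point lies in at most three intervals $3D$ with $|D|=2^ja$, so (5.4) gives $\Phi\le C\gamma\sum_{j\ge0}2^{-j/2}$. Thus all four $|g_i|$ are bounded by a constant $C_1$ on $\Omega_n$.

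Apply (5.1) and Markov's inequality to the eight processes $\pm\gamma g_i1_{\{|g_i|\le C_1\}}/C_1$, and apply Lemma 3 to $\mathcal D$ and $\mathcal D_0$. On $\Omega_n$, outside an event of probability at most $10e^{-z}$, we obtain

$$\Big|\int g_i\,dW\Big|\le C\gamma\|g_i\|^2+\frac{Cz}{n\gamma},\qquad Q(\mathcal D)\le\frac{C(mp+z)}n,\qquad Q(\mathcal D_0)\le\frac{C(p+z)}n .$$

Let $\Delta(b)$ be the left side of (2.8). Since $\|g_3\|^2+\|g_4\|^2\le CQ(\mathcal D)$, these bounds and (5.5)–(5.7) imply

$$\Delta(b)+\gamma Q(\mathcal D)\le C\gamma R+\frac{C(p+z)}{n\gamma}.$$

There are at most $4^p$ dyadic partitions of $J$ into $p$ cells, and hence at most $(4(m+1))^p$ elements of $\mathcal S(J)$ with $p$ cells. For each of them replace $z$ by $z+p\log(80(m+1))$. The exceptional probabilities then sum to at most $e^{-z}$. The added term is absorbed, because $p\log m/(n\gamma)=\gamma mp/n\le C\gamma R$. So on $\Omega_n$, outside an event of probability at most $e^{-z}$,

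$$\Delta(b)+\gamma Q(\mathcal D)\le C\gamma R_J(b)+\frac{Cz}{n\gamma}\qquad\text{for all }b\in\mathcal S(J), \tag{5.8}$$

where $\mathcal D$ is the family of atoms of $b$. On $\Omega_n$ let $\Xi_J$ be the least $z\ge0$ for which (5.8) holds, and put $\Xi_J=0$ elsewhere. □

The proof of Lemma 2 rests on a deterministic inequality.

**Lemma 4.** *Assume (2.4). There are $\varepsilon_0>0$ and $C$, depending only on $K$, with the following property. Let $b$ be a positive function on the line, bounded away from zero and infinity, with Lipschitz constant at most $\varepsilon_0$. Let $\bar b$ be measurable with $|\bar b/b-1|\le\eta\le1/2$. Then for all $f\in L^2$,*

$$\int\{\kappa_{\bar b(x)}*f(x)-\kappa_{b(x)}*f(x)\}^2dx\le C\eta^2\int\{\kappa_{b(x)}*f(x)-f(x)\}^2dx .$$

*Proof.* Put

$$\operatorname{osc}(x,r)^2=\min_P\frac1r\int_{x-r}^{x+r}(f-P)^2,$$

where $P$ ranges over polynomials of degree less than $k$. If $|r'/r-1|\le1/2$, the kernel $\kappa_{r'}-\kappa_r$ annihilates these polynomials, vanishes outside $[-2r,2r]$, and is bounded by $C|r'/r-1|/r$. Hence

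$$|\kappa_{r'}*f(x)-\kappa_r*f(x)|\le C\,|r'/r-1|\operatorname{osc}(x,2r). \tag{5.9}$$

Write $w(x)=\operatorname{osc}(x,2b(x))$ and $B(x)=\kappa_{b(x)}*f(x)-f(x)$. The bounds on $b$ imply $\|w\|<\infty$. By (5.9) it suffices to prove $\|w\|\le C\|B\|$.

We first show that for $M\ge16$, with $C$ independent of $M$,

$$\int_{|t|\le M}\operatorname{osc}(t,3)^2dt\le C\int_{|t|\le4M}\big\{(K*f-f)^2(t)+M^{-2}\operatorname{osc}(t,1)^2\big\}dt. \tag{5.10}$$

Both sides are continuous in $f\in L^2$, so we may take $f$ smooth with compact support.

Let $U$ be the $k$-fold primitive, vanishing on $(-\infty,-1)$, of $K$ minus the unit mass at zero. By the moment conditions, $U$ vanishes outside $[-1,1]$, and $K*f-f=U*f^{(k)}$. The Fourier transform of $U$ is $(\phi(u)-1)/(iu)^k$, which by (2.4) has modulus at least $c(1+|u|)^{-k}$.

Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[-2M,2M]$ and to $0$ outside $[-3M,3M]$, such that $|\chi^{(j)}|\le C/M$ for $1\le j\le k$. Put $g=\chi f^{(k)}$. Then

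$$U*g(t)-\chi(t)(K*f-f)(t)=\int\psi_t(s)f^{(k)}(s)\,ds,\qquad\psi_t(s)=U(t-s)\{\chi(s)-\chi(t)\}.$$

The only jump of $U^{(k-1)}(t-s)$ is at $s=t$, where the second factor vanishes. So $\psi_t^{(k-1)}$ is Lipschitz with constant $C/M$. After $k$ integrations by parts, the integral is seen to be at most $C\operatorname{osc}(t,1)/M$ in modulus. It vanishes for $|t|>4M$. Thus $\|U*g\|^2$ is bounded by the right side of (5.10).

Next write $g=g_0+f_0^{(k)}$, where $g_0$ and $f_0\in L^2$ have Fourier transforms supported in $\{|u|\le1\}$ and $\{|u|\ge1\}$ respectively. By Plancherel's theorem, $\|g_0\|+\|f_0\|\le C\|U*g\|$. On $[-2M,2M]$ we have $(f-f_0)^{(k)}=g_0$, so Taylor's formula gives

$$\operatorname{osc}(t,3)^2\le C\int_{t-3}^{t+3}(g_0^2+f_0^2),\qquad|t|\le M .$$

Integrating over $t$ proves (5.10).

Now let $\varepsilon_0=M^{-2}$, and apply (5.10) to $t\mapsto f(x+b(x)t)$. If $|t-x|\le4Mb(x)$, then $|b(t)/b(x)-1|\le4/M\le1/4$. Consequently $w(t)\le C\operatorname{osc}(t,3b(x))$ and $\operatorname{osc}(t,b(x))\le Cw(t)$. By (5.9), also

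$$|\kappa_{b(x)}*f(t)-f(t)|\le|B(t)|+Cw(t)/M .$$

We obtain

$$\int_{|t-x|\le Mb(x)}w(t)^2dt\le C\int_{|t-x|\le4Mb(x)}\{B(t)^2+M^{-2}w(t)^2\}\,dt .$$

Integrate this with respect to the measure $dx/(Mb(x))$. For fixed $t$, the set of $x$ occurring on the left contains $\{|x-t|\le Mb(t)/2\}$ and has measure at least $1/2$. The set on the right is contained in $\{|x-t|\le16Mb(t)/3\}$, and $b(x)\ge4b(t)/5$ on it, so its measure is at most $14$. Hence

$$\|w\|^2\le C\|B\|^2+CM^{-2}\|w\|^2,$$

with $C$ independent of $M$. Fixing $M$ so large that $CM^{-2}\le1/2$ completes the proof. □

*Proof of Lemma 2.* We first show that

$$R(b)\ge c\{b(0)+b(1)\}, \tag{5.11}$$

which implies $R(b)\ge ca$. Put $f(t)=h(b(0)t)$ and $\chi(t)=(1-|t|/M)_+$ with $M\ge2$. Since $K$ is even, we have the standard localization identity

$$\int\chi f\{\chi f-K*(\chi f)\}=\int\chi^2f\,(f-K*f)+\frac12\iint K(s-t)\{\chi(s)-\chi(t)\}^2f(s)f(t)\,ds\,dt .$$

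The last term is at most $C/M$. By (2.4), $1-\phi(u)\ge c|1-e^{-iu}|^{2k}$. So the left side is at least a constant times the squared norm of the $k$-th backward difference of $\chi f$ with step one. On $(0,1)$ this difference equals $\chi f\ge1/(2\Lambda)$, because $f$ vanishes on the negative axis. The left side is therefore bounded below by a positive constant independent of $M$.

For a large fixed $M$ it follows that $\int_0^M|K*f-f|\ge c$, that is,

$$\int_0^{Mb(0)}|\beta(x,b(0))|\,dx\ge c\,b(0).$$

On this range $|\beta(x,b(x))-\beta(x,b(0))|\le CM/m^2\to0$. The Cauchy–Schwarz inequality gives $R(b)\ge cb(0)$. The same argument at the other end proves (5.11).

To construct $\bar b$, start from the cells of length $1/m$ and bisect a cell $I$ as long as $\sup_Ib<|I|/(2m)$. Since $a\le b\le m^{-2}$, this ends with a partition into cells satisfying $|I|/(2m)\le\sup_Ib\le|I|/m$. On each of them let $\bar b$ be the least element of $\mathcal A(I)$ that is at least $\sup_Ib$. Then $0\le\bar b-b\le3|I|/(2m^2)\le3\bar b/m$, and so

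$$1\le\bar b/b\le1+4/m .$$

Extend $b$ by constants to the line and put $\bar b=b$ outside $(0,1]$. The integral of $\beta(x,b(x))^2$ outside $[0,1]$ is at most $C\{b(0)+b(1)\}$. Lemma 4 and (5.11) yield

$$\int_0^1\{\beta(x,\bar b(x))-\beta(x,b(x))\}^2dx\le Cm^{-2}R(b). \tag{5.12}$$

Further, $|v(x,\bar b(x))-v(x,b(x))|\le C/(mnb(x))$. Since $K$ is even and one half of each window lies in $[0,1]$, we also have $v(x,b(x))\ge c/(nb(x))$. Together with (5.12), this proves (3.1).

Let $\mathcal D$ be the family of atoms of $\bar b$, and put

$$t_m=\sup_{1\le s\le1+4/m}\int|\kappa_s'-K'| .$$

Then $t_m\to0$, because dilation is continuous in $L^1$. For $x\in D\in\mathcal D$, the function $(\kappa_{\bar b(x)}-\kappa_{b(x)})(x-\cdot)$ vanishes outside $3D$ and has variation at most $Ct_m/|D|$. By (5.3) and (5.12), the left side of (3.2) is at most $Cm^{-2}R(b)+Ct_m^2Q(\mathcal D)$ on $\Omega_n$. Finally, (5.8) gives $Q(\mathcal D)\le CR(\bar b)+C\Xi/(n\gamma^2)$, which proves (3.2). □

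In the remaining proofs, constants and the required size of $n$ may depend on all quantities that are fixed in the statement.

*Proof of Theorem 2.* Choose $\Lambda$ so that Lemma 1 applies to all cells containing $x$. Write $b^*=b_0^*(x)$, $S=\hat b(x)/b^*$ and

$$\Psi(s)=\frac{s^{2k}+2k/s}{2k+1}.$$

The function $\Psi$ has its unique minimum $\Psi(1)=1$. By Taylor's formula, uniformly in $|t-x|\le1/m$ and $b\le m^{-2}$,

$$\beta(t,b)^2+v(t,b)=(1+o(1))\,r^*\,\Psi(b/b^*), \tag{5.13}$$

where $r^*$ is a positive constant multiple of $1/(nb^*)$.

Let $I_0$ be the cell containing $x$ with $|I_0|/(2m)<b^*\le|I_0|/m$. Let $I_i$ be the cell containing $x$ of length $2^i|I_0|$, for those integers $i$ for which it exists. Choose $b^\circ\in\mathcal A(I_0)$ with $b^\circ/b^*\to1$. The constant function $b^\circ$ belongs to $\mathcal S(I_i)$ for every $i\ge0$. Put $\Xi^*=\max_{i\ge0}2^{-i}\Xi_{I_i}$, so that $P(\Xi^*>z)\le2e^{-z}$ for $z\ge1$.

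Let $I_{\hat\imath}$ be the cell of $\hat b$ containing $x$, and let $J=I_i$ with $i=\max(\hat\imath,0)$. Then $J$ is a union of cells of $\hat b$. By additivity, the restriction of $\hat b$ to $J$ minimizes $\mathrm{CV}_J$ over $\mathcal S(J)$. Compare it with $b^\circ$ in (2.9), use (5.13), and divide by $|J|r^*\ge c2^im/n$. On $\Omega_n$ this gives

$$\frac1{|J|}\int_J\{\Psi(\hat b(t)/b^*)-1\}\,dt\le\zeta_n:=o(1)+\frac{C\,\Xi^*}{m\gamma}, \tag{5.14}$$

where the $o(1)$ term is nonrandom and nonnegative.

If $\hat\imath\ge0$, (5.14) says that $\Psi(S)-1\le\zeta_n$. If $\hat\imath=-j<0$, then $J=I_0$ contains at least $j+1$ cells of $\hat b$. On each such cell $I$,

$$\Psi(\hat b/b^*)\ge\frac{2b^*}{3\hat b}\ge\frac{|I_0|}{3|I|}.$$

So (5.14) forces $j+1\le3(1+\zeta_n)$. Since the integrand in (5.14) is nonnegative, we also have $\Psi(S)-1\le2^j\zeta_n$. In both cases,

$$0\le\Psi(S)-1\le\zeta_n\,8^{1+\zeta_n}\qquad\text{on }\Omega_n .$$

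Since $m\gamma\to\infty$, every moment of the right side tends to zero. Off $\Omega_n$ we have $\Psi(S)\le Cn^{2k}$. It follows that for every $q\geq1$,

$$E|S-1|^q\to0,\qquad E(S^q+S^{-q})=O(1). \tag{5.15}$$

As $\hat b_\nu(x)=Sb_\nu^*$, where $b^*_\nu=b^*_\nu(x)$, the first assertion is proved.

Put $\rho_n=n^{(k-\nu)/(2k+1)}$ and

$$Z_n(s)=\frac{\rho_n}{(sb_\nu^*)^{\nu+1}}\int K_\nu\Big(\frac{x-t}{sb_\nu^*}\Big)\,dW(t).$$

On $\Omega_n$, uniformly for $a\le sb^*\le m^{-2}$,

$$\rho_n\{\hat h^{(\nu)}(x,sb_\nu^*)-h^{(\nu)}(x)\}=s^{k-\nu}(A+o(1))+Z_n(s), \tag{5.16}$$

where $A\ne0$ is a constant. Since $K_\nu$ is Lipschitz, $Z_n$ is absolutely continuous on $[1/2,2]$, and $d\langle W\rangle\le Cn^{-1}dt$ gives $EZ_n'(s)^2\le C$ for almost all $s$ there. Hence

$$E\sup_{|s-1|\le\eta}|Z_n(s)-Z_n(1)|\le C\eta,\qquad\eta\le1/2 .$$

With (5.15), this shows that $Z_n(S)-Z_n(1)\to0$ in probability.

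We next bound the moments. For $2^i\le s<2^{i+1}$ in the range of (5.16), all windows lie in a grid interval $G_i$ of length at most $C2^ib^*$. By (5.3),

$$|Z_n(s)|\le C\rho_n(2^ib^*)^{-\nu-1}\omega(G_i).$$

By (5.2), $E\{\omega(G_i)^{2q}1_{\Omega_n}\}\le C_q(|G_i|/n)^q$. The Cauchy–Schwarz inequality and (5.15) now give

$$E\{|Z_n(S)|^q1_{\Omega_n}\}\le C_q\sum_i2^{-iq(\nu+1/2)}P(2^i\le S<2^{i+1})^{1/2}=O(1)$$

for every $q$, and the same bound holds for $Z_n(1)$. So all moments of $|Z_n(S)-Z_n(1)|1_{\Omega_n}$ tend to zero. Off $\Omega_n$ both estimators are bounded by a power of $n$. The second assertion follows from (5.15) and (5.16).

Finally, $Z_n(1)$ is the terminal value of a martingale whose jumps are $O((nb^*)^{-1/2})$. By (5.4), its total predictable variation converges in probability to a positive constant. The martingale central limit theorem therefore gives the normal limit. By the moment bounds just proved, both normalized mean squared errors converge to the second moment of this limit. □

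*Proof of the Corollary.* Denote the expression in braces in (3.5) by $\varrho(x,s)$. By Theorem 2 and (2.7), the normalized mean squared error at $x$ tends to $\inf_s\varrho(x,s)$ for almost every $x$ with $h^{(k)}(x)\ne0$. Where $h^{(k)}(x)=0$, the infimum is zero. Fatou's lemma gives the lower bound.

For the upper bound, let $d(x)$ be the distance from $x$ to the exceptional set, to which we add $0$ and $1$. For a positive Lipschitz function $s$ on $[0,1]$, put

$$b(x)=\min\{s(x)n^{-1/(2k+1)},\ \ell+m^{-2}d(x)\}.$$

A similar taper is used by Duval and Schmisser (2024). For large $n$, $b\in\mathcal B_n(m^{-2})$.

The set $\{d<2\ell\}$ contributes $O(\ell)$ to $R(b)$. Elsewhere $b<d$, so $|\beta(x,b(x))|\le Cn^{-k/(2k+1)}$. The variance integrates to $O(m^2n^{-1}\log n)$ over the set where the second term of the minimum is the smaller one. By dominated convergence,

$$n^{2k/(2k+1)}R(b)\to\int_0^1\varrho(x,s(x))\,dx .$$

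By (3.3) and (2.7), this integral bounds the upper limit in (3.5). Now let $s$ tend almost everywhere, through Lipschitz functions with values in $[1/M,M]$, to the minimizer of $\varrho(x,\cdot)$ on $[1/M,M]$. Then let $M\to\infty$. □

*Proof of Theorem 3.* We use a nearly Gaussian prior, in the manner of Pinsker (1980), under which a constant bandwidth is nearly a Bayes rule. This is possible because $0\le\phi\le1$, the condition that appears in Cline's (1988) study of admissible kernels. We then show that a bandwidth function chosen with knowledge of $h$ does strictly better. Since $\mathcal B_n(\varepsilon)$ increases with $\varepsilon$, we may assume $\varepsilon\le1/2$. Note that $k\ge2$, and write $V=V_{0,k}$.

*The prior.* There is no censoring, and the hazard rate after time $1$ is kept fixed. Put

$$b_0=n^{-1/(2k)},\qquad u_j=2\pi jb_0,\qquad\sigma_j^2=\frac{\phi(u_j)}{1-\phi(u_j)}.$$

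Let $e_j(x)=\sqrt2\cos2\pi jx$ and $e_{-j}(x)=\sqrt2\sin2\pi jx$ for $j>0$. Unless indicated otherwise, sums run over the $j$ with $1\le|j|\le b_0^{-1}\log n$ and $\phi(u_j)>0$. On $[0,1]$ let

$$h=h_0+\sum_j\theta_je_j,\qquad h_0(x)=\frac1{1+x},\qquad\theta_j=n^{-1/2}\sigma_jU_j .$$

The $U_j$ are i.i.d. with mean zero, variance one, and a smooth compactly supported density of Fisher information $\mathcal I\ge1$. By smoothly truncating and rescaling the normal density, $\mathcal I$ can be made arbitrarily close to one.

Since $\sigma_j\le C(1+|u_j|^{-k/2})$, we have $\sup|h-h_0|=O(n^{-1/4}\log n)$ on the support of the prior. The survival function belonging to $h_0$ is $h_0$ itself. Hence these models lie in $\mathcal P_\Lambda$ for large $n$, and $h/\bar L\to1$ uniformly on $[0,1]$.

Let $\mu_n$ put mass $b_0\phi(u_j)$ at each of the points $u_j$, and let $\mu(du)=\phi(u)\,du/(2\pi)$. Then $\mu_n\to\mu$ vaguely. As $K$ is continuous and $\phi\ge0$, Fourier inversion on the line and on the circle gives

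$$\mu(\mathbb R)=K(0)=b_0\sum_{j\in\mathbb Z}\phi(u_j).$$

Thus $\mu_n(\mathbb R)\le\mu(\mathbb R)$, and the convergence is weak.

*The Bayes risk.* The van Trees inequality (Gill and Levit, 1995) applies to a scalar parameter in a regular model with a smooth compactly supported prior. It bounds the Bayes quadratic risk below by the reciprocal of the sum of the mean Fisher information of the sample and the Fisher information of the prior.

Here the sample information for $\theta_j$ is $n\int_0^1e_j^2\bar L/h=n(1+o(1))$, and the prior information is $n\mathcal I/\sigma_j^2$. Apply the inequality to the estimator $\int_0^1(\tilde h-h_0)e_j$ of $\theta_j$, conditionally on the other coordinates. Since $1+\sigma_j^{-2}=1/\phi(u_j)$, Bessel's inequality shows that the prior mean of $E\int_0^1(\tilde h-h)^2$ is at least

$$\frac{\sum_j\phi(u_j)}{n(\mathcal I+o(1))}=\frac{K(0)/\mathcal I+o(1)}{nb_0}, \tag{5.17}$$

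uniformly in $\tilde h$.

*The best bandwidth function.* Let $0<s\le2$ and $[x-sb_0,x+sb_0]\subset[0,1]$. The bias due to $h_0$ is $O(b_0^k)=O(n^{-1/2})$. Therefore, uniformly,

$$nb_0\,v(x,sb_0)=(1+o(1))\,V/s,\qquad(nb_0)^{1/2}\beta(x,sb_0)=Z_n(x,s)+o(1),$$

where now

$$Z_n(x,s)=b_0^{1/2}\sum_j\sigma_j\{\phi(su_j)-1\}\,U_j\,e_j(x).$$

Under the prior, the terms of $Z_n$ are independent, centred and bounded by $Cb_0^{1/2}$, and

$$EZ_n(x,s)Z_n(x',s')=\int\frac{\{1-\phi(su)\}\{1-\phi(s'u)\}}{1-\phi(u)}\cos\Big(\frac{u(x-x')}{b_0}\Big)\,\mu_n(du). \tag{5.18}$$

The fraction, taken as zero at $u=0$, is bounded and jointly continuous for $s,s'\in[0,2]$. In particular $EZ_n(x,s)^2\le C$, and

$$EZ_n(x,1)^2\to\int(1-\phi)\,d\mu=K(0)-V .$$

Consider the blocks $[ib_0,(i+1)b_0]\subset[0,1]$ at distance at least $2b_0/\varepsilon$ from both end points. There are $(1+o(1))/b_0$ of them. Outside these blocks put

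$$b(x)=\min\{b_0,\ \ell+\varepsilon\min(x,1-x)\}.$$

This region has length $O(b_0)$, and the variance integrates to $O(n^{-1}\log n)$ over it. The points within $2\ell$ of an end point contribute $O(\ell)$ to the integrated squared bias. At its other points the window lies in $[0,1]$, and they contribute $O(1/n)$ in prior mean. The total is $o(1/(nb_0))$.

On block $i$, write $x=(i+w)b_0$ with $0\le w\le1$. We use either $b=b_0$ or $b=s(w)b_0$, where $s(w)=1+\varepsilon\min(w,1-w)$. Every combination of these choices gives a member of $\mathcal B_n(\varepsilon)$. Put

$$A_i=\int_0^1Z_n(x,1)^2dw,\qquad A_i'=\int_0^1Z_n(x,s(w))^2dw,\qquad2\vartheta=V\Big(1-\int_0^1\frac{dw}{s(w)}\Big)>0 .$$

Up to errors of prior mean $o(1)$, the block contributes $A_i+V$ to $nR(b)$ under the first choice, and $A_i'+V-2\vartheta$ under the second. Make the second choice exactly when $A_i'<\vartheta$. Up to the same errors, the contribution is then at most

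$$A_i+V-\vartheta1_{\{A_i'<\vartheta\}}.$$

By (5.18), the covariance function of $w\mapsto Z_n((i+w)b_0,s(w))$ does not depend on $i$, and it converges uniformly on $[0,1]^2$ to a continuous limit. By Lindeberg's theorem, along any sequence of blocks, the finite dimensional laws converge to those of a centred Gaussian process $Z$. The law of $Z$ depends only on $K$ and $\varepsilon$. The uniform convergence of the covariances allows $A_i'$ to be approximated in mean by Riemann sums, uniformly for large $n$. Hence $A_i'\to\int_0^1Z^2$ in law.

The limit is a sum of independent $\chi_1^2$ variables with nonnegative summable weights, so $\pi_0=P(\int_0^1Z^2<\vartheta)>0$. Thus $\liminf_n\min_iP(A_i'<\vartheta)\ge\pi_0$. Summing over the blocks and using (2.7), the prior mean of $\inf_{\mathcal B_n(\varepsilon)}\mathrm{MISE}$ is at most

$$\frac{K(0)-\vartheta\pi_0+o(1)}{nb_0}. \tag{5.19}$$

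Here $K(0)\ge V>2\vartheta$. The supremum of a ratio is at least the ratio of the prior means. Dividing (5.17) by (5.19) and letting $\mathcal I\downarrow1$, we find that the lower limit in the theorem is at least $K(0)/(K(0)-\vartheta\pi_0)>1$. □

## References

Andersen, P.K., Borgan, Ø., Gill, R.D., Keiding, N.: Statistical models based on counting processes. New York: Springer 1993

Bouaziz, O., Comte, F., Guilloux, A.: Nonparametric estimation of the intensity function of a recurrent event process. Stat. Sin. **23**, 635–665 (2013)

Breuil, L., Kaakaï, S.: Nonparametric hazard rate estimation with associated kernels and minimax bandwidth choice. arXiv:2509.24535 (2025)

Cavalier, L., Tsybakov, A.B.: Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. Math. Methods Stat. **10**, 247–282 (2001)

Cline, D.B.H.: Admissible kernel estimators of a multivariate density. Ann. Stat. **16**, 1421–1427 (1988)

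Devroye, L., Lugosi, G.: Variable kernel estimates: on the impossibility of tuning the parameters. In: High dimensional probability II. Boston: Birkhäuser 2000

Donoho, D.L.: CART and best-ortho-basis: a connection. Ann. Stat. **25**, 1870–1911 (1997)

Duval, C., Schmisser, É.: Adaptation to inhomogeneous smoothness for densities with irregularities. arXiv:2407.10673 (2024)

Fan, J., Hall, P., Martin, M.A., Patil, P.: On local smoothing of nonparametric curve estimators. J. Am. Stat. Assoc. **91**, 258–266 (1996)

Gill, R.D., Levit, B.Y.: Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli **1**, 59–79 (1995)

Goldenshluger, A., Lepski, O.: Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. Ann. Stat. **39**, 1608–1632 (2011)

Hall, P., Schucany, W.R.: A local cross-validation algorithm. Stat. Probab. Lett. **8**, 109–117 (1989)

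Lepski, O.V., Mammen, E., Spokoiny, V.G.: Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. Ann. Stat. **25**, 929–947 (1997)

Marron, J.S., Padgett, W.J.: Asymptotically optimal bandwidth selection for kernel density estimators from randomly right-censored samples. Ann. Stat. **15**, 1520–1535 (1987)

Mielniczuk, J., Sarda, P., Vieu, P.: Local data-driven bandwidth choice for density estimation. J. Stat. Plann. Inference **23**, 53–69 (1989)

Müller, H.G., Stadtmüller, U., Schmitt, T.: Bandwidth choice and confidence intervals for derivatives of noisy data. Biometrika **74**, 743–750 (1987)

Müller, H.G., Wang, J.L.: Locally adaptive hazard smoothing. Probab. Th. Rel. Fields **85**, 523–538 (1990)

Nelson, W.: Theory and applications of hazard plotting for censored failure data. Technometrics **14**, 945–966 (1972)

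Patil, P.N.: On the least squares cross-validation bandwidth in hazard rate estimation. Ann. Stat. **21**, 1792–1810 (1993)

Pinsker, M.S.: Optimal filtering of square-integrable signals in Gaussian noise. Probl. Inf. Transm. **16**, 120–133 (1980)

Sain, S.R., Scott, D.W.: Zero-bias locally adaptive density estimators. Scand. J. Stat. **29**, 441–460 (2002)

Stone, C.J.: An asymptotically optimal window selection rule for kernel density estimates. Ann. Stat. **12**, 1285–1297 (1984)
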